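\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{\bf A sharp adaptation threshold for free recall\\ in symmetric working memory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what a modular working memory network with symmetric weights and neural adaptation can recall without a cue. The answer is decided by the product of the adaptation gain $g_a$ and the adaptation time constant $\tau$. If $g_a\tau\le2$, every solution approaches the set of equilibria, whatever the weights and the size of the network. If $g_a\tau>2$, then with suitably designed weights and enough auxiliary hypercolumns the network recalls any given list of binary patterns, in the given order, from almost every initial state. With two minicolumns per hypercolumn, its outputs, sampled once per cycle, can moreover follow any given smooth map to any given accuracy. In particular, it can have a hyperbolic strange attractor that attracts almost every state. The recall cycles and the strange attractor also occur, as local attractors, when all weights have the same magnitude. The proof rests on a global synchronization result for arbitrarily large clusters and a Hopf bifurcation of arbitrarily low frequency.
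\end{abstract}

\section{Introduction}\label{sec:intro}
Working memory keeps several items available at once. In free recall these items become active one after another, although no stimulus points to them. A network model of this process has to leave each recalled pattern and find the next one by its own dynamics.

Hebbian weights are symmetric, and a symmetric Hopfield network comes to rest \cite{hopfield}. Models of ordered recall therefore usually add asymmetric weights \cite{sompolinsky}. An alternative is to let active units tire. Such adaptation produces transitions between memories \cite{horn,gros,russo}, but it is less clear how much structure these transitions can have. For Hebbian weights built from random patterns, a recent mean-field analysis finds that binary units do not support structured transitions \cite{basu}.

We study the modular network of Lansner et al.\ \cite{lansner} in the form given by Villani, Jafarian, Lansner and Johansson \cite{villani}. It has $N$ hypercolumns of $m$ minicolumns each. For $m=2$ and one particular choice of weights, Villani et al.\ gave a synchronization condition and found a recall cycle by Hopf bifurcation, provided that $g_a>2/\tau$. Cluster synchronization was studied further in \cite{jafarian}. Li et al.\ \cite{li} treated more general symmetric weights. They gave conditions for global stability and for a Hopf bifurcation of the uniform state, the latter requiring $g_a\tau>m$, and they observed chaos numerically.

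Here we show that the inequality $g_a\tau>2$ of \cite{villani} separates two extremes for the whole class of symmetric networks.
\begin{itemize}
\item If $g_a\tau\le2$, every solution approaches the set of equilibria (Theorem \ref{th:conv}).
\item For every fixed pair with $g_a\tau>2$, some network recalls any prescribed list in order, from almost every initial state (Theorem \ref{th:list}).
\item For the same parameters, any smooth map can be approximated, with its derivatives, by the output part of a return map. This return map governs the long-run behaviour of almost every solution (Theorem \ref{th:map}).
\end{itemize}
The last two theorems are proved for $m=2$. The recall cycles and strange attractors that they give are then carried over to every $m$, and, as local attractors for $m=2$, to weights of equal magnitude. These are existence results. The weights are designed, not learned from the list. Auxiliary hypercolumns are used, the construction chooses the time scale, and we do not bound $N$ or the weights.

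Universality is known for networks with asymmetric weights \cite{funahashi,vakulenko}. For symmetric weights, the closest results that we know are the simulation of terminating computations in continuous time \cite{sima03}, and discrete-time simulations that rely on an external oscillator \cite{sima00} or an imposed update schedule \cite{rios}. From these works we take the idea of using a clock to direct signals along symmetric connections. In our setting the clock must be built from the same adapting units as the rest of the network. It must also be arbitrarily slow, withstand the feedback from everything that it drives, and start from almost every state.

Section \ref{sec:problem} sets out the model and the tools. Section \ref{sec:analysis} contains the Lyapunov, synchronization and bifurcation analyses, followed by the recall theorems. Section \ref{sec:example} gives an example, and Section \ref{sec:conclude} closes with open questions.

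\section{Problem formulation}\label{sec:problem}
Minicolumn $j$ of hypercolumn $i$ has activation $s_{ij}$, adaptation $a_{ij}$ and output $o_{ij}$, with
\begin{equation}\label{model}
\dot s_{ij}=\sum_{k\ne i}\sum_{l=1}^m\omega_{kl,ij}o_{kl}-a_{ij}-s_{ij},\qquad
\tau\dot a_{ij}=g_ao_{ij}-a_{ij},\qquad
o_{ij}=\frac{e^{s_{ij}}}{\sum_{l=1}^me^{s_{il}}}.
\end{equation}
The constants $g_a,\tau>0$ are shared by all units. There is no external input.

\begin{assumption}\label{ass}
The weights are symmetric: $\omega_{kl,ij}=\omega_{ij,kl}$.
\end{assumption}

For our constructions let $m=2$. Given a symmetric matrix $W$ with zero diagonal and a vector $b\in\R^N$, take
\begin{equation}\label{weights}
\omega_{kl,ij}=W_{ik}\mathbf 1_{\{j=l=1\}}+\beta_{ij}+\beta_{kl},\qquad
\beta_{i1}=\frac{b_i-g_a}{N-1},\quad\beta_{i2}=0.
\end{equation}
These weights satisfy Assumption \ref{ass}. Put $d_i=s_{i1}-s_{i2}$, $a_{i1}-a_{i2}=g_a(2y_i-1)$, $o_i=o_{i1}$ and $\gamma=2g_a$. Then \eqref{model} gives
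\begin{equation}\label{red}
\dot d_i=-d_i-\gamma y_i+h_i,\qquad \tau\dot y_i=o_i-y_i,\qquad
o_i=\sigma(d_i)=\frac1{1+e^{-d_i}},\qquad h=Wo+b.
\end{equation}
We call $h_i$ the input of hypercolumn $i$. The remaining variables $s_{i2},a_{i2}$ are stable linear filters of the outputs and do not act on \eqref{red}, so we omit them.

A solution is \emph{complete} if it is defined and bounded on all of $\R$. On a complete solution $y_i$ is a weighted average of past values of $o_i$, so $0<y_i<1$. If two hypercolumns have the same input, their difference $E=(d_i-d_k,\,y_i-y_k)$ obeys
\begin{equation}\label{err}
\dot E=\begin{bmatrix}-1&-\gamma\\ \alpha(t)/\tau&-1/\tau\end{bmatrix}E,
\end{equation}
where $\alpha$ is the difference quotient of $\sigma$ between $d_i$ and $d_k$. In the linearization, $\alpha=\sigma'(d_i)$. The matrix is Hurwitz for each constant $\alpha\ge0$. A quadratic Lyapunov function therefore shows that \eqref{err} is exponentially stable if $\alpha$ is close on average to a constant, or uniformly close to a slowly varying function. In that case $E=0$ on complete solutions.

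We use three standard facts \cite{conley,ruelle}.
\begin{itemize}
\item[(F1)] A stable linear system with bounded smooth nonlinear terms has a compact global attractor, formed by its complete solutions. Its chain recurrent set is compact and invariant, and contains every $\omega$-limit set. Both sets are upper semicontinuous under $C^1$-small perturbations that keep them in a fixed bounded region.
\item[(F2)] A locally maximal hyperbolic set of a flow, or of a map that need not be invertible, persists under $C^1$-small perturbations. The complete orbits that stay near it form a hyperbolic set and correspond homeomorphically to the original ones.
\item[(F3)] The stable manifold of a hyperbolic equilibrium or cycle with an unstable direction has Lebesgue measure zero.
\end{itemize}

The problem is the following. With $g_a$ and $\tau$ given, which long-run output behaviours can be obtained by choosing $N$ and symmetric weights? Since free recall uses no cue, we ask that the behaviour arise from almost every initial state.

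\section{Analysis}\label{sec:analysis}
We begin with the case $g_a\tau\le2$. For $g_a\tau>2$ we then build a pacemaker, prove that it synchronizes, and analyze its bifurcation. Finally we use it to drive other hypercolumns.

\subsection{Convergence for weak adaptation}
The Lyapunov function below is Hopfield's energy with an added kinetic term, in the manner of \cite{seung}.

\begin{theorem}\label{th:conv}
Let Assumption \ref{ass} hold and let $g_a\tau\le2$. For all $N$ and $m$, every solution of \eqref{model} approaches the set of equilibria.
\end{theorem}
\begin{proof}
Let $\Omega$ be the weight matrix and $\Phi(s)=\sum_i\log\sum_je^{s_{ij}}$. Then $o=\nabla\Phi$ and $\dot o=H\dot s$, where $H=\nabla^2\Phi$. The quadratic form of the $i$th block of $H$ at $v\in\R^m$ is the variance of $v$ under the probabilities $o_{ij}$. This is at most $(\max v-\min v)^2/4\le|v|^2/2$. Hence the eigenvalues of $H$ lie in $[0,\frac12]$. Put $z=g_ao-a$ and
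\[
V=s^\top o-\Phi(s)-\tfrac12o^\top\Omega o+\tfrac{g_a}2|o|^2+\tfrac1{2g_a}|z|^2 .
\]
Since $z=\tau\dot a=\tau(g_a\dot o-\dot z)$, we obtain
\[
\dot V=(z-\dot s)^\top\dot o+\frac{z^\top\dot z}{g_a}
=-\dot s^\top(H-g_a\tau H^2)\dot s-\frac\tau{g_a}|\dot z|^2\le-\frac\tau{g_a}|\dot z|^2 .
\]
By LaSalle's principle, $z$ is constant on each solution in an $\omega$-limit set. Such a solution is complete, so $\tau\dot a=z$ forces $z=0$. Thus $a$ and $o$ are constant. Then $\dot s+s$ is constant, and completeness makes $s$ constant.
\end{proof}

\subsection{Synchronization of a pacemaker with two clusters}
From now on $g_a\tau>2$, that is, $\gamma\tau>4$. This is exactly the condition under which we can choose $p\in(0,\frac12)$ with
\begin{equation}\label{cdef}
c:=\frac1{p(1-p)}<\gamma\tau .
\end{equation}
Put $d^*=\sigma^{-1}(p)$, $h^*=d^*+\gamma p$ and $\kappa^*=c(1+1/\tau)$. By \eqref{cdef}, $\kappa^*<c+\gamma$.

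The pacemaker is a mutual inhibition oscillator, as in \cite{matsuoka}, whose mean activity is held near $p$. It has two clusters of $K$ hypercolumns, labelled by $\chi_i=\pm1$. Its weights are $W_{ik}=(\kappa\chi_i\chi_k-\Lambda)/(2K)$ for $i\ne k$, with $\Lambda>0$, and its bias is $h^*+\Lambda p$. Each cluster may also receive a common continuous disturbance $\zeta_\pm(t)$. Write $\av{\cdot}$ for the mean over all $2K$ hypercolumns, and set $u=\av{\chi o}$ and $v=\av{\chi y}$. The inputs are
\begin{equation}\label{pace}
h_i=h^*+\kappa\chi_iu-\Lambda(\av o-p)+\zeta_i,\qquad
\zeta_i=\zeta_{\chi_i}(t)+\frac{\Lambda-\kappa}{2K}\,o_i .
\end{equation}

\begin{proposition}\label{pr:sync}
There is $\eta_0>0$, depending only on $g_a,\tau,p$, with the following property. If
\[
\eta:=|\kappa-\kappa^*|+\frac1\Lambda+\frac\Lambda K+\sup_{t,\pm}|\zeta_\pm(t)|\le\eta_0,
\]
then on every complete solution all hypercolumns of a cluster have the same state.
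\end{proposition}
\begin{proof}
All implied constants depend only on $g_a,\tau,p$. For small $\eta_0$ we have $|\zeta_i|\le\eta\le1$.

\emph{Step 1: bounds.} The term $\Lambda(\av o-p)$ cancels in the equation for $d_i-d_k$, and $|u|\le\frac12$. Hence $|d_i-d_k|\le R:=\gamma+\kappa^*+3$ for all $i,k$. Whenever $\av d>d^*+R$, we have $\av o>p$ and $\frac d{dt}\av d\le-R+\gamma+1<0$. This would make $\av d$ unbounded in backward time. The case $\av d<d^*-R$ is excluded in the same way. Thus $|d_i-d^*|\le2R$, and $\sigma'(d_i)$, $y_i$ and $1-y_i$ are bounded away from zero. From
\begin{equation}\label{fast}
\tfrac d{dt}\av o=-\Lambda\av{\sigma'(d)}(\av o-p)+O(1)
\end{equation}
we get $\av o=p+O(1/\Lambda)$. It follows that $\av y=p+O(1/\Lambda)$ and that $h_i,\dot o_i=O(1)$.

\emph{Step 2: two identities.} Let $[\,\cdot\,]$ denote the limit of time averages over $(-t,0)$, along a sequence $t\to\infty$ on which all averages below converge. Derivatives of bounded functions have average zero. In particular
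\[
[y_i\dot y_i]=[\sigma^{-1}(y_i)\dot y_i]=[\dot d_io_i]=0,\qquad
\tau[\dot d_i\dot y_i]=-[\dot d_iy_i]=[d_i\dot y_i].
\]
Using $h_i=\dot d_i+d_i+\gamma y_i$ and $o_i-y_i=\tau\dot y_i$, we obtain
\begin{align}
[h_i(o_i-y_i)]&=(1+1/\tau)\,[(d_i-\sigma^{-1}(y_i))(o_i-y_i)],\label{id1}\\
[(h_i-h^*)(o_i-p)]&=[(d_i-d^*)(o_i-p)]+\gamma[(y_i-p)^2].\label{id2}
\end{align}
The first is a counterclockwise property in the sense of \cite{angeli}. The second is the usual Popov identity.

\emph{Step 3: a convexity inequality.} Let $z\in(0,1)^{2K}$ satisfy $\av z=p+O(\eta)$. Put $v_z=\av{\chi z}$ and $\mu=(o+z)/2$. The derivative $1/(x(1-x))$ of $\sigma^{-1}$ is convex, so its mean over an interval is at least its value at the midpoint. With the Cauchy--Schwarz inequality this gives
\[
\av{(d-\sigma^{-1}(z))(o-z)}\ge\Big\langle\frac{(o-z)^2}{\mu(1-\mu)}\Big\rangle\ge\frac{(u-v_z)^2}{\av{\mu(1-\mu)}} .
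\]
Since $\av{\mu^2}\ge\av\mu^2+\av{\chi\mu}^2$, the last denominator is at most $1/c-(u+v_z)^2/4+O(\eta)$. The inequality $1/x\ge c+c^2(1/c-x)$ for $x>0$ now yields
\begin{equation}\label{ineq}
\av{(d-\sigma^{-1}(z))(o-z)}\ge c(u-v_z)^2+\frac{c^2}4(u^2-v_z^2)^2-O(\eta).
\end{equation}

\emph{Step 4: the population is near rest on average.} Take the mean of \eqref{id1} over $i$. Since $\tau\dot v=u-v$, we have $[u(u-v)]=[(u-v)^2]$. By \eqref{pace} and Step 1, the left side is therefore $\kappa[(u-v)^2]+O(\eta)$. On the right apply \eqref{ineq} with $z=y$. As $(1+1/\tau)c=\kappa+O(\eta)$, we find $[(u^2-v^2)^2]=O(\eta)$. Hence $[v^2]=[u^2]+O(\eta^{1/2})$.

Next take the mean of \eqref{id2}. Using \eqref{ineq} with $z=p$, and $\av{(y-p)^2}\ge v^2$, we get
\[
\kappa[u^2]+O(\eta)=[\av{(d-d^*)(o-p)}]+\gamma[\av{(y-p)^2}]\ge(c+\gamma)[u^2]-O(\eta^{1/2}).
\]
Because $\kappa^*<c+\gamma$, this forces $[u^2]=O(\eta^{1/2})$. The equality in the same line then gives
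\begin{equation}\label{rms}
[\av{(d-d^*)^2+(y-p)^2}]=O(\eta^{1/2}).
\end{equation}

\emph{Step 5: individual hypercolumns.} Let $\hat d,\hat y$ be the means of $d-d^*$ and $y-p$ over the cluster of $i$. Then $h_i-h^*=\frac d{dt}\hat d+\hat d+\gamma\hat y+O(\eta)$. Insert this in \eqref{id2} and move the derivative onto $o_i$. By \eqref{rms} and $\dot o_i=O(1)$, the left side is $O(\eta^{1/4})$. Hence $[(d_i-d^*)^2]=O(\eta^{1/4})$ for every $i$.

Two members of a cluster obey \eqref{err}, up to a change of $O(\Lambda/K)$ in the matrix, and now $[\,|\alpha-1/c|\,]=O(\eta^{1/8})$. Let $V$ be a quadratic Lyapunov function for $\alpha=1/c$. Then $\dot V\le(-c_0+O(|\alpha-1/c|+\eta))V$ with $c_0>0$. For small $\eta_0$, integration over $(-t,0)$ with $t\to\infty$ gives $E(0)=0$. By uniqueness, $E$ vanishes identically.
\end{proof}

\subsection{Bifurcation analysis of the synchronized pacemaker}
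The \emph{synchronized pacemaker} is the four-dimensional system given by \eqref{red} and the first equation of \eqref{pace}, with one state per cluster and $\zeta_i=0$. For a complete solution of it, let $q_1,q_2$ be the bounded solutions of
\begin{equation}\label{filters}
\dot q_1=u-q_1,\qquad\dot q_2=e^{q_1}-q_2 .
\end{equation}
At the equilibrium $d_\pm=d^*$, $y_\pm=p$ we have $q=(0,1)$.

\begin{proposition}\label{pr:hopf}
Let $\kappa-\kappa^*>0$ be small enough, and then let $\Lambda$ be large enough. The chain recurrent set of the synchronized pacemaker consists of this equilibrium and one exponentially stable cycle. The equilibrium is hyperbolic, with two unstable directions. During one period, $q$ traces a simple closed curve that misses $(0,1)$. The cycle can be made arbitrarily small, and its period arbitrarily close to
\begin{equation}\label{period}
\frac{2\pi}\nu,\qquad\nu=\frac1\tau\sqrt{\frac{\gamma\tau}c-1}.
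\end{equation}
\end{proposition}
\begin{proof}
Use the coordinates $D=(d_+-d_-)/2$, $v$, $\av y$ and $\av o$. Only the equation \eqref{fast} for $\av o$ contains $\Lambda$. On the critical manifold $\av o=p$ we have $u=F(D)$, where
\[
F^{-1}(u)=\tfrac12\big(\sigma^{-1}(p+u)-\sigma^{-1}(p-u)\big),\qquad|u|<p.
\]
The derivative of $F^{-1}$ is even, has positive second derivative, and equals $c$ at $0$. So $F$ is odd, bounded, increasing and strictly concave on $(0,\infty)$, with $F'(0)=1/c$ and $F'''(0)<0$. The reduced system is
\[
\dot D=-D-\gamma v+\kappa F(D),\qquad\tau\dot v=F(D)-v,\qquad\tau\tfrac d{dt}\av y=p-\av y .
\]
Its first two equations are equivalent to the Li\'enard equation
\begin{equation}\label{lienard}
\tau\ddot D+\big(1+\tau-\tau\kappa F'(D)\big)\dot D+D+(\gamma-\kappa)F(D)=0 .
\end{equation}

Let $\kappa^*<\kappa<c+\gamma$. The restoring force is odd, has the sign of $D$, and grows linearly. The primitive $(1+\tau)D-\tau\kappa F(D)$ of the damping is odd. It is negative up to its only positive zero and increases to infinity afterwards. Under these conditions there is exactly one cycle \cite{levinson}. The origin is a source, so by the Poincar\'e--Bendixson theorem the cycle attracts every other point.

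At $\kappa=\kappa^*$ the eigenvalues cross the imaginary axis transversally at $\pm i\nu$. Equation \eqref{lienard} has no quadratic terms, and the coefficient of $D^2\dot D$ is positive. The Hopf bifurcation is thus supercritical \cite[Sec.~3.4]{gh}. As $\kappa\downarrow\kappa^*$, the cycle is exponentially stable, and over one period $u=A(\cos\nu t+o(1))$ with $A\to0$. By \eqref{filters}, the curve $(q_1,q_2-1)/A$ converges in $C^1$ to
\[
\operatorname{Re}\Big(\frac{e^{i\nu t}}{1+i\nu},\ \frac{e^{i\nu t}}{(1+i\nu)^2}\Big),
\]
a nondegenerate ellipse around the origin. All claims thus hold for the reduced system.

Now fix $\kappa$ and let $\Lambda\to\infty$. By Step 1 above, complete solutions stay in a fixed compact set and within $O(1/\Lambda)$ of the critical manifold, which is normally attracting. By Fenichel's theorem \cite{fenichel}, they lie on an attracting slow manifold whose vector field converges in $C^1$ to the reduced one. The claims follow from (F1) and (F2).
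\end{proof}

Since $c$ may be taken arbitrarily close to $\gamma\tau$, the period is arbitrarily long for fixed $g_a$ and $\tau$.

\subsection{Replacing a periodic input by hypercolumns}
A \emph{driven network} is a symmetric network \eqref{red} in which $b$ is replaced by a continuous $\Theta$-periodic input $I(t)$. Its period map $\Pi$ sends the state at time $0$ to the state at time $\Theta$. The global attractor of $\Pi$ consists of the values at time $0$ of the complete solutions.

\begin{proposition}\label{pr:drive}
There are arbitrarily large $\Theta$ with the following property. Take any driven network of period $\Theta$, and a compact domain $X$ whose interior contains both $\Pi(X)$ and the global attractor of $\Pi$. Then there are a $\Theta$-periodic input $\tilde I$, as close to $I$ as desired and with period map $\tilde\Pi$, an invertible linear contraction $L$ of a ball $Q'$, and autonomous symmetric networks $\mathcal N_K$ containing the given hypercolumns, such that for large $K$:
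\begin{itemize}
\item[(a)] The global attractor of $\mathcal N_K$ lies in an invariant subspace $\cS$ on which the added hypercolumns are synchronized in clusters.
\item[(b)] The flow on $\cS$ has a Poincar\'e section $X\times Q'$, whose first coordinate is the state of the given hypercolumns. As $K\to\infty$, the return map tends to $\tilde\Pi\times L$ in every $C^r$ norm. The return time tends to $\Theta$, and the motion between returns tends to the one driven by $\tilde I$.
\item[(c)] The chain recurrent set consists of one unstable hyperbolic equilibrium and of orbits that cross the section once in each cycle of the pacemaker. Along this set, $\cS$ is exponentially attracting.
\end{itemize}
\end{proposition}
\begin{proof}
Fix a synchronized pacemaker as in Proposition \ref{pr:hopf}, with $|\kappa-\kappa^*|+1/\Lambda<\eta_0/2$, and let $\Theta$ be its period. Take its cycle so small that \eqref{err} is exponentially stable along it. We first use one-way connections and then make them symmetric.

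\emph{Step 1: generating the input.} Choose $R$ so large that, for every constant input with entries at most $1-R$, the given network has only one complete solution, an exponentially stable equilibrium. This is possible because $\sigma'(d_i)\to0$ uniformly on complete solutions as $R\to\infty$.

Define a continuous function on the union of the curve $q$ and the point $(0,1)$ as follows. It equals $I(t)$ at $q(t)$ and has all entries $-R$ at $(0,1)$. By the Stone--Weierstrass theorem it is approximated uniformly by a finite sum $\sum_{j,l\ge0}C_{jl}\,e^{jq_1+lq_2}$ with vector coefficients.

For small $\delta>0$, add one hypercolumn with input $u+\log\delta$ and call its output $o^\circ$. For each pair $(j,l)$ in the sum, add one with input $ju+l\,o^\circ/\delta+\log\delta$ and call its output $o^{jl}$. We refer to these hypercolumns as listeners. On complete solutions they satisfy $d\le\log\delta+O(1)$, even if each input is disturbed by at most $1$. This follows from $y>0$, first for $o^\circ$ and then for the others. Their values of $o$, $y$ and $\sigma'(d)$ are thus $O(\delta)$.

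By \eqref{err}, the listeners have a unique complete response to each complete solution of the pacemaker, and this response is exponentially stable. As $\delta\to0$, we have $o^\circ/\delta\to e^{q_1}$ and $o^{jl}/\delta\to e^{jq_1+lq_2}$. Fix $\delta$ small and feed $\sum C_{jl}o^{jl}/\delta$ to the given network. On the cycle this is a periodic input $\tilde I$ close to $I$. At the equilibrium its entries are at most $1-R$. If $\tilde I$ is close enough to $I$, then $\tilde\Pi$ satisfies the same hypothesis on $X$ as $\Pi$.

The chain recurrent set of this one-way system projects into that of the pacemaker. Over the equilibrium lies a single complete solution, an unstable hyperbolic equilibrium $Z$. Over the cycle the listeners are periodic, and the given hypercolumns follow a complete solution driven by $\tilde I$.

\emph{Step 2: making the connections symmetric.} Replace each listener $(j,l)$ by a cluster of $K$ copies, and the first listener by $K^2$ copies, with no weights inside these clusters. Use the pacemaker \eqref{pace} with clusters of size $K^3$. Divide each one-way coefficient by the size of the sending cluster, and use the result as the weight in both directions. This defines $\mathcal N_K$.

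Every sending cluster is at least $K$ times larger than those it drives. The reverse input is therefore $O(1/K)$, and it is the same for all members of a cluster. For large $K$, Proposition \ref{pr:sync} synchronizes the pacemaker on complete solutions, and \eqref{err} synchronizes the listeners. This proves (a). The dimension of $\cS$ does not depend on $K$, and the vector field on $\cS$ differs from the one-way system by $O(1/K)$ in every $C^r$ norm.

\emph{Step 3: the return map.} In the one-way system, take a transversal at phase $0$ to the stable cycle of the pacemaker and listeners. Let $L$ be the derivative of its return map, in coordinates centred on the cycle in which $\|L\|<1$. Write these coordinates as $K^{-1/2}w'$, with $w'$ in the unit ball $Q'$. After this rescaling, the nonlinear terms in $w'$, the effect of $w'$ on the given hypercolumns, and the reverse inputs are all $O(K^{-1/2})$ in $C^r$. This proves (b).

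By (F1), the chain recurrent set of $\mathcal N_K$ lies near that of the one-way system. By (F2), its part near $Z$ is one hyperbolic equilibrium. Every other orbit in it meets the transversal once per cycle, close to its centre, with the given hypercolumns in the interior of $X$. Contraction by $L$ bounds the distance to the centre by $O(1/K)$, so $w'\in Q'$. Finally, the linearization transverse to $\cS$ consists of copies of \eqref{err}, up to $O(1/K)$, and these are exponentially stable. This proves (c).
\end{proof}

\subsection{Recall of lists and of arbitrary dynamics}
A list of patterns in $\{0,1\}^n$, with prescribed relative durations and short transitions, defines a continuous periodic function $Y$. Patterns may overlap or repeat.

\begin{theorem}\label{th:list}
Let $g_a\tau>2$ and $m=2$. Let $Y:\R/\Z\to[0,1]^n$ be continuous and let $\eps>0$. For some $N$ and some symmetric weights, \eqref{model} has an exponentially stable cycle that attracts almost every initial state. If $\Theta'$ is its period, then along the cycle $|o_{i1}(t)-Y_i(t/\Theta')|<\eps$ for all $i\le n$ and all $t$.
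\end{theorem}
\begin{proof}
We may assume that $Y$ is smooth with values in $(0,1)^n$. Drive $n$ uncoupled hypercolumns by $I(t)=(\sigma^{-1}(Y)+\gamma Y)(t/\Theta)$. With the input frozen, each is a planar system with negative divergence and a single equilibrium, which is a sink with $o_i=Y_i$. This equilibrium is therefore its only complete solution.

As $\Theta\to\infty$, any sequence of time shifts of complete driven solutions has a subsequence converging to a complete frozen solution. Hence complete driven solutions follow the frozen equilibrium uniformly. For large $\Theta$, \eqref{err} is then exponentially stable. So there is exactly one complete solution, and it is periodic and exponentially stable.

Apply Proposition \ref{pr:drive}, taking for $X$ a small ball around the fixed point of $\Pi$, in a norm in which $\Pi$ contracts. The return map of $\mathcal N_K$ is then a contraction. By (c), the chain recurrent set is one unstable equilibrium and one exponentially stable cycle. Every solution converges to one of the two, and (F3) completes the proof.
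\end{proof}

In Theorem \ref{th:list} the recalled pattern is set by the phase of the pacemaker. We now let each output determine the next one by an arbitrary rule.

\begin{theorem}\label{th:map}
Let $g_a\tau>2$ and $m=2$. Let $T:[0,1]^n\to(0,1)^n$ be smooth, and let $B\subset(0,1)^n$ be a closed cube whose interior contains the image of $T$. Let $r\ge1$ and $\eps>0$. There are closed unit balls $Q,Q'$, an invertible linear contraction $L$ of $Q'$, and an embedding $P_0$ of $B\times Q$ into its interior, with
\[
\|P_0(x,w)-(T(x),0)\|_{C^r}<\eps,
\]
such that for every $\eps'>0$ some symmetric network has the following properties.
\begin{itemize}
\item[(i)] All solutions converge to an invariant subspace $\cS$ of cluster synchronized states.
\item[(ii)] The flow on $\cS$ has a Poincar\'e section with coordinates $(x,w,w')\in B\times Q\times Q'$, where $x=(o_{11},\dots,o_{n1})$. The return map sends the section into itself and is within $\eps'$ of $P_0\times L$ in $C^r$.
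\item[(iii)] For almost every initial state, the $\omega$-limit set consists of orbits that cross this section infinitely often in both time directions. The exceptions form the stable manifold of one equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{pr:drive} and (F3), it suffices to construct a suitable driven network for all large $\Theta$.

\emph{Step 1: three layers.} Networks with one hidden sigmoid layer are dense in $C^r$ on compact cubes \cite{hornik}. Apply this to $\sigma^{-1}\circ T\circ\sigma^{-1}$ on the cube $\sigma([0,1])^n$, with $\sigma$ acting entrywise. We obtain maps $T_\ell(x)=\sigma(J_\ell x+b_\ell)$, $\ell\in\Z_3$, with $T_1=\sigma$, such that $\tilde T=T_0\circ T_2\circ T_1$ is as close to $T$ in $C^r$ as we wish.

Let layer $\ell$ have one hypercolumn for each row of $J_\ell$. Put $\theta=\Theta/3\ge2$ and let $0<\Delta\le1$. Connect layers $\ell-1$ and $\ell$ by the matrix $e^\theta J_\ell/\Delta$ and its transpose. Let $\psi_\ell\ge0$ be smooth and $\Theta$-periodic, vanishing exactly on the window $[\ell\theta,\ell\theta+\Delta]$ modulo $\Theta$. Give layer $\ell$ the input $b_\ell-M(\psi_\ell+\dot\psi_\ell)$, where $M>0$. In the variables $\xi^\ell=d^\ell-b_\ell+M\psi_\ell$,
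\begin{equation}\label{ring}
\dot\xi^\ell=-\xi^\ell-\gamma y^\ell+\frac{e^\theta}\Delta\big(J_\ell o^{\ell-1}+J_{\ell+1}^\top o^{\ell+1}\big),\qquad
o^\ell=\sigma(\xi^\ell+b_\ell-M\psi_\ell).
\end{equation}

\emph{Step 2: the period map.} As $M\to\infty$, the output $o^\ell$ and its derivatives in $\xi^\ell$ tend boundedly to zero outside the window of layer $\ell$. By dominated convergence and Gronwall's inequality, the period map converges in $C^r$ on compact sets. Next let $\Delta\to0$, rescaling time by $\Delta$ inside each window. The period map converges in the same sense to that of the following impulsive system. At time $\ell\theta$, with $x^\ell=\sigma(\xi^\ell+b_\ell)$, the vectors $\xi^{\ell+1}$ and $\xi^{\ell-1}$ jump by $e^\theta J_{\ell+1}x^\ell$ and $e^\theta J_\ell^\top x^\ell$, respectively. Between jumps, $\dot\xi=-\xi-\gamma y$ and $\tau\dot y=-y$.

A forward jump is read after time $\theta$, and a backward jump only after time $2\theta$. Start just before the jump at time $0$, and take all values just before jumps. Up to the freely decaying part of the initial state,
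\begin{align*}
\xi^1(\theta)&=J_1x^0, &\xi^2(2\theta)&=J_2x^1+e^{-\theta}J_0^\top x^0,\\
\xi^0(3\theta)&=J_0x^2+e^{-\theta}J_1^\top x^1, &\xi^1(3\theta)&=J_2^\top x^2+e^{-2\theta}J_1x^0,\\
\xi^2(3\theta)&=e^{-\theta}\xi^2(2\theta), & y(3\theta)&=0.
\end{align*}
Use the coordinates $x=\sigma(\xi^0+b_0)$ and $w=(\xi^1,\xi^2,y)/R$. Since $\psi_0(0)=0$, $x$ is the output of layer $0$ at time $0$. As $\theta\to\infty$, the period map converges in $C^r$ on compact sets to
\begin{equation}\label{limit}
(x,w)\mapsto\big(\tilde T(x),\ R^{-1}(J_2^\top T_2(T_1(x)),0,0)\big).
\end{equation}
For large $R$ this is as close to $(T(x),0)$ as we wish, and its image lies in a compact subset of the interior of $X=B\times Q$.

\emph{Step 3: global attraction.} On complete solutions of \eqref{ring}, $0<y<1$ and $\xi$ is bounded independently of $M$. For large $M$, the integral of each output over the part of a period outside its window is therefore at most $\Delta e^{-\theta}$. The last window before time $0$ ends at $-\theta+\Delta$. Variation of constants in \eqref{ring} now bounds $\xi(0)$ in terms of $\gamma$ and the $J_\ell$ alone.

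So the global attractor of $\Pi$ lies in a compact set $X_0$ that does not depend on $\theta$, $\Delta$ or $M$, once $M$ is large. Being invariant, it also lies in $\Pi(X_0)$. Choose $\tilde T$, $R$, $\theta$, $\Delta$ and $M$ in this order, so that $\Pi$ is close to \eqref{limit} on $X\cup X_0$. Then $\Pi(X\cup X_0)$ lies in the interior of $X$. Proposition \ref{pr:drive} applies, and we take $P_0=\tilde\Pi$.
\end{proof}

Closeness of derivatives lets us transfer whole invariant sets. In particular, the model has strange attractors, as the simulations in \cite{li} suggested.

\begin{corollary}\label{co:chaos}
Let $g_a\tau>2$ and $m=2$. Let $T$ in Theorem \ref{th:map} be an embedding with hyperbolic chain recurrent set $\mathcal R$. Then the chain recurrent set of some symmetric network consists of one unstable hyperbolic equilibrium and a hyperbolic set whose return map is conjugate to $T|_{\mathcal R}$. In particular, some symmetric network has a hyperbolic strange attractor that attracts almost every initial state.
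\end{corollary}
\begin{proof}
The chain recurrent set of $(T,0)$ is $\mathcal R\times\{0\}$, which is hyperbolic and locally maximal. Apply (F1) and (F2) first to $P_0$, and then to the return map near $P_0\times L$. These maps are injective, so the correspondence of complete orbits is a conjugacy. Proposition \ref{pr:drive}(c) gives hyperbolicity in the full state space.

For the last claim take Plykin's map of a square into itself \cite{plykin}. Its chain recurrent set is a hyperbolic strange attractor together with finitely many repelling periodic points. These points become unstable cycles, to which (F3) applies.
\end{proof}

Together with Theorem \ref{th:conv}, the next result shows that the threshold does not depend on $m$.

\begin{corollary}\label{co:m}
The conclusions of Theorem \ref{th:list} and Corollary \ref{co:chaos} hold for every $m\ge2$. In particular, some symmetric network \eqref{model} has a nonconstant periodic solution if and only if $g_a\tau>2$.
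\end{corollary}
\begin{proof}
In \eqref{weights} put $\beta_{ij}=-R/(N-1)$ for $j\ge3$. Besides $d_i$ and $y_i$, use the variables $s_{ij}-s_{i2}+R$ and $a_{ij}-a_{i2}$ for $j\ge3$. They form a closed system whose global attractor is bounded independently of $R$. As $R\to\infty$, this system converges in $C^1$ on compact sets to the network with $m=2$ driving stable linear filters. The chain recurrent set of the limit is hyperbolic, so (F1)--(F3) apply.
\end{proof}

We finally return to weights of equal magnitude,
\begin{equation}\label{hom}
\omega_{kl,ij}=\tfrac\omega2(-1)^{j+l}S_{ik},\qquad S_{ik}=S_{ki}\in\{-1,1\},\qquad m=2.
\end{equation}
The network of \cite{villani} is the case $S_{ik}=1$.

\begin{corollary}\label{co:hom}
Let $g_a\tau>2$. A stable cycle with the outputs prescribed in Theorem \ref{th:list}, and a hyperbolic strange attractor, each occur as a local attractor for weights of the form \eqref{hom}, with suitable $N$, $S$ and $\omega>0$.
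\end{corollary}
\begin{proof}
Put $f(d)=\tanh(d/2)$ and $e=g_a(2y-1)$. The networks constructed above take the form
\[
\dot d=-d-e+W'f(d)+b',\qquad\tau\dot e=g_af(d)-e,
\]
and \eqref{hom} corresponds to $b'=0$ and $W'_{ik}=\omega S_{ik}$ for $i\ne k$. Along the attractor, the linearized equation \eqref{err} is uniformly exponentially stable for every hypercolumn. This was shown for the pacemaker, the listeners and the outputs in Theorem \ref{th:list}. In \eqref{ring} it holds for small $\Delta$, because $\sigma'\le\sigma$ and each output has integral $O(\Delta)$ over a period.

First we remove the bias. For large $d_0$ put $\kappa_0=g_a+d_0/f(d_0)$. A hypercolumn with self-weight $\kappa_0$ has an equilibrium at $d=d_0$, which is a sink since $\kappa_0f'(d_0)$ is small. Add $K$ hypercolumns with mutual weights and self-weights $\kappa_0/K$. Connect each of them to hypercolumn $i$ with weight $b_i'/(Kf(d_0))$, and delete $b'$. The new cluster supplies the bias and receives a reverse input of $O(1/K)$. By (F2) and \eqref{err}, the attractor persists for large $K$. Call the new weight matrix $\hat W$.

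Next replace each hypercolumn by $M$ copies indexed by $\Z_M$, with $M$ odd. Fix $C>\max|\hat W_{ik}|$ and put $\omega=C/M$. For $i\le k$ choose even functions $\varrho_{ik}=\varrho_{ki}:\Z_M\to\{-1,1\}$ whose values at $0,\dots,(M-1)/2$ are independent with mean $\hat W_{ik}/C$. Join distinct copies $(i,a)$ and $(k,a')$ with weight $\omega\varrho_{ik}(a-a')$. These weights have the form \eqref{hom}, and there are no self-weights.

Each block of the weight matrix is circulant. Apply Hoeffding's inequality to its $M$ Fourier coefficients. With probability tending to one, every block is within $M^{-1/4}$, in operator norm, of the constant block with entries $\hat W_{ik}/M$. The subspace on which the copies agree is invariant, and on it the weights tend to $\hat W$. On its orthogonal complement the norm of the weight matrix tends to zero. The transverse linearization is thus a vanishing perturbation of copies of \eqref{err}. For large $M$ the attractor therefore persists in the subspace and is transversally attracting.
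\end{proof}

\section{Example}\label{sec:example}
The simulations in \cite{villani} use $g_a=97$ and $\tau=54$, far above the threshold. Here $\gamma\tau=10476$. The choice $c=\gamma\tau/1.01$ gives $p\approx9.64\cdot10^{-5}$, $\kappa^*\approx10564.4$ and $c+\gamma\approx10566.3$. For $\kappa$ between the last two values, \eqref{lienard} has a unique cycle. By \eqref{period}, its period at onset is $20\pi\tau\approx3393$. These values come directly from the formulas, and no proof above depends on simulation. They also show that the slow pacemaker needs finely tuned weights.

\section{Conclusions}\label{sec:conclude}
For symmetric working memory networks, the condition $g_a\tau>2$ is a sharp threshold. When it fails, every solution approaches the set of equilibria. When it holds, suitably designed networks recall any list in order, and for $m=2$ approximate any smooth rule for passing from one output to the next, from almost every initial state. Symmetry of the weights is therefore no obstacle to ordered recall once auxiliary hypercolumns are allowed.

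We have not determined how many auxiliary hypercolumns are needed, or whether a local learning rule can find suitable weights. It also remains open whether attraction from almost every state can be kept when all weights have equal magnitude.

\end{document}
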